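\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constrained Bi-Level Optimization: The Lower-Level Value Function Is Difference-of-Convex up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal Lagrangian value function of Yao, Yu, Zeng and Zhang is weakly convex, and it tends to the lower-level value function $v$ as the proximal parameters grow. We determine how much convexity survives in this limit, for a smooth lower-level objective that is convex in the lower-level variable and for jointly convex constraints. We first characterize the functions $v$ that occur. They need not be difference-of-convex on any interval. Nevertheless, for any fixed number of upper-level variables, $v$ is within $\eps$ of a difference of convex functions with Lipschitz constants $O(\log(1/\eps))$, whereas Moreau-type smoothing gives $O(1/\eps)$. As a function of the upper-level variable, the proximal Lagrangian value function with parameter $\gamma_1$ has an exact decomposition with constants $O(\sqrt{\gamma_1})$. Both orders are optimal, and neither bound depends on the number of lower-level variables or constraints. Without joint convexity, the logarithm must be replaced by $1/\eps$. The main tool is a result on monotone maps: if $T$ is monotone on $\R^n$ and $\|T\|\le1$, then $\partial\Phi-T$ is monotone along lines for some convex $n$-Lipschitz function $\Phi$.
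\end{abstract}

\section{Introduction}

We study constrained Bi-Level Optimization (BLO) problems
\[
\min_{x\in X,\,y\in Y}F(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad f(x,y)\le v(x),
\]
where $x$ is the upper-level (UL) variable and $v$ is the value function of the lower-level (LL) problem,
\begin{equation}\label{LL}
v(x):=\min_{y\in Y}\{f(x,y)\mid g(x,y)\le0\}.
\end{equation}
The sets $X\subset\R^n$ and $Y\subset\R^m$ are compact and convex. Following Yao, Yu, Zeng and Zhang \cite{Yao24}, we take $f$ smooth and convex in $y$ only, and $g=(g_1,\dots,g_p)$ convex in $(x,y)$ jointly. Those authors replace $v$ by the proximal Lagrangian value function
\begin{equation}\label{prox}
v_{\gamma,Z}(x,y,z):=\min_{\theta\in Y}\max_{\lambda\in Z}\Big\{f(x,\theta)+\lambda g(x,\theta)+\frac{\|\theta-y\|^2}{2\gamma_1}-\frac{\|\lambda-z\|^2}{2\gamma_2}\Big\},
\end{equation}
where $\lambda g=\sum_i\lambda_ig_i$. They use the box $Z=[0,r]^p$. We allow any nonempty compact convex $Z\subset\R^p_+$.

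Value function methods lean on convexity properties of these functions. If $f$ is jointly convex, then $v$ is convex, and difference-of-convex (DC) algorithms apply to the BLO problem \cite{Ye23}. If $g$ does not involve $x$, then $v$ is concave up to a quadratic. The class of \cite{Yao24} contains both cases. Its analysis uses the weak convexity of $v_{\gamma,Z}$, with a modulus that deteriorates as $\gamma_1$ grows. When $Z$ contains LL multipliers, $v_{\gamma,Z}\to v$ as $\gamma_1,\gamma_2\to\infty$. So we ask: {\it How much convexity is left when the proximal terms are removed? In particular, is $v$ a DC function?}

To make the question quantitative, define for $w:X\to\R$ and $\eps\ge0$
\[
\dc_\eps(w):=\inf\big\{K\ \big|\ |w-(\varphi_1-\varphi_2)|\le\eps\text{ on }X\text{ for some convex $K$-Lipschitz }\varphi_1,\varphi_2:X\to\R\big\}.
\]
Every Lipschitz function satisfies $\dc_\eps(w)=O(1/\eps)$, by Moreau smoothing. We know of no better earlier bound for the value functions \eqref{LL}.

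\begin{table}[t]
\caption{Convexity properties of LL value functions with jointly convex constraints. The last two rows give worst-case orders for fixed $n$ and bounded problem constants.}\label{tab}
\begin{center}\small
\begin{tabular}{llll}
\toprule
\bf Reference&\bf LL Problem&\bf Function&\bf Result\\
\midrule
\cite{Ye23}&$f$ jointly convex&$v$&convex\\
\cite{NPR19}&bi-parametric quadratic program&$v$&DC\\
\cite{LC24}&$f$ concave-convex&$v$&$\dc_\eps=O(1/\eps)$\\
\cite{Yao24}&$f$ smooth, convex in $y$&$v_{\gamma,Z}(\cdot,\cdot,z)$&weakly convex for small $\gamma_1$\\
This paper&$f$ smooth, convex in $y$&$v$&$\dc_\eps=\Theta(\log(1/\eps))$\\
This paper&$f$ smooth, convex in $y$&$v_{\gamma,Z}(\cdot,y,z)$&$\dc_0=\Theta(\sqrt{\gamma_1})$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Main Contributions}

We show that $v$ can fail to be DC, but only by a logarithm. Table \ref{tab} compares our bounds with earlier ones.

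\begin{itemize}
\item We characterize the LL value functions of this class (Theorem \ref{char}). They are the functions for which the error of the trapezoid rule is controlled by a bounded monotone map. Some of them are nowhere twice differentiable.
\item We prove $\dc_\eps(v)=O(n^2\log(n/\eps))$ and $\dc_0(v_{\gamma,Z}(\cdot,y,z))=O(1+\sqrt{n\gamma_1})$, with explicit constants (Theorems \ref{main} and \ref{sqrt}).
\item To obtain these bounds, we show that every bounded monotone map on $\R^n$ is majorized by the subdifferential of a Lipschitz convex function (Theorem \ref{major}).
\item We show that $\log(1/\eps)$ and $\sqrt{\gamma_1}$ are optimal already for $n=1$, that a polynomial factor in $n$ is unavoidable, and that the joint convexity assumed in \cite{Yao24} cannot be weakened to convexity in $y$ (Section \ref{examples}).
\end{itemize}

\subsection{Related Work}

This section covers the closest results. The sources of our techniques are listed in Section \ref{rw2}.

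{\bf Value Function Reformulations.} Ye et al.\ \cite{Ye23} use the convexity of $v$ for fully convex LL problems. Gao et al.\ \cite{Gao23} pass to a Moreau envelope to obtain weak convexity beyond that case, and \cite{Yao24} adds the dual proximal term to obtain smoothness. Later gap function methods require convexity of $g$ in $y$ only \cite{Yao25,Bai26}.

{\bf DC Structure of Value Functions.} Nouiehed, Pang and Razaviyayn \cite{NPR19} prove the DC property for quadratic programs whose linear cost and right-hand side both vary. Value functions like \eqref{LL} are known to be diagonals $H(x,x)$ of convex-concave functions. Such functions are called implicitly convex-concave in the work of Liu, Cui, Pang and Sen \cite{LCPS20} and Cui and Pang \cite{CP21}, and they include all DC functions. Li and Cui \cite{LC24} approximate them by DC functions through a partial Moreau envelope, whose convex parts have Lipschitz constants of order $1/\eps$. Our results apply to every diagonal of a Lipschitz convex-concave function. They show that this class is strictly larger than the DC class, and they measure the difference.

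\section{Split Gradient Approach}

This section introduces two tools that do not involve the LL problem. All proofs are in the Appendix.

\subsection{Split Gradients}

The gradient of $v_{\gamma,Z}$ in $x$ is $\lambda^*\nabla_xg(x,\theta^*)+\nabla_xf(x,\theta^*)$, where $(\theta^*,\lambda^*)$ is the saddle point in \eqref{prox} \cite{Yao24}. The first term behaves like a subgradient and the second like a supergradient. We therefore keep them apart and evaluate them at different points.

\begin{definition}
Let $E\subseteq\R^n$. A \emph{split gradient of size $\kappa$} for $w:E\to\R$ is a pair of maps $a,b:E\to\R^n$ such that $\sup\|a\|+\sup\|b\|\le\kappa$ and
\begin{equation}\label{split}
w(x')-w(x)\ge\ip{a(x)+b(x')}{x'-x}\qquad\forall x,x'\in E.
\end{equation}
\end{definition}

Throughout, $\xi:=a+b$ and $T:=a-b$. Exchanging $x$ and $x'$ shows that \eqref{split} is equivalent to
\begin{equation}\label{trap}
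\Big|w(x')-w(x)-\tfrac12\ip{\xi(x)+\xi(x')}{x'-x}\Big|\le\tfrac12\ip{T(x')-T(x)}{x'-x}\qquad\forall x,x'\in E.
\end{equation}
In particular, $w$ is $\kappa$-Lipschitz, $\|T\|\le\kappa$, and $T$ is monotone, meaning that the right side of \eqref{trap} is nonnegative.

\begin{lemma}\label{ext}
Suppose that $w$ has a split gradient $(a,b)$ of size $\kappa$ on a bounded set $E$. Then $w,a,b$ extend to $\R^n$ so that $(a,b)$ is still a split gradient of size $\kappa$. Moreover, $w(x)=H(x,x)$ for a Lipschitz convex-concave function $H$ on $\R^n\times\R^n$.
\end{lemma}

\subsection{Convex Majorants of Monotone Maps}

For $n\ge2$, the map $T$ in \eqref{trap} need not be a gradient, so it does not directly supply a convex function. The next theorem removes this obstacle.

\begin{theorem}\label{major}
Let $T:\R^n\to\R^n$ be monotone with $\|T\|\le\kappa$. Then there is a convex $n\kappa$-Lipschitz function $\Phi:\R^n\to\R$ such that, for all $x,d\in\R^n$, the function
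\begin{equation}\label{majoreq}
t\mapsto\Phi(x+td)-\int_0^t\ip{T(x+sd)}{d}\,ds
\end{equation}
is convex.
\end{theorem}

The idea is as follows. For smooth $T$ we need $\nabla^2\Phi\succeq S$, where $S$ is the symmetric part of $\nabla T$. It suffices to have $\mathrm{tr}(S(\nabla^2\Phi)^{-1})=1$. For the conjugate $u=\Phi^*$, this is the elliptic equation $\mathrm{div}\,T(\nabla u)=1$. We solve it on a ball with constant boundary flux $\kappa$. The divergence theorem forces the radius to be $n\kappa$, and this radius is the Lipschitz constant of $\Phi$.

\begin{remark}
Let $T$ be a selection of a bounded set-valued monotone operator on $\R^n$. If the operator has two values $q\ne q'$ at $x$, then the integrand in \eqref{majoreq} jumps at $0$ for $d=q-q'$. Hence $\Phi$ is not differentiable at $x$. By Zaj\'{\i}\v{c}ek's theorem \cite{Zaj79}, the nondifferentiability points of a convex function are covered by countably many DC hypersurfaces. The same therefore holds for the points where the operator is multivalued. For $n=2$ this goes back to Vesel\'y \cite{Ves86}.
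\end{remark}

\section{Difference-of-Convex Analysis}

\subsection{General Assumptions}

Let $D>0$ be the diameter of $X$, and fix $x_0\in X$. The functions $f$ and $g$ are continuously differentiable on a neighborhood of $X\times Y$.

\begin{assumption}[{\bf Lower-Level Objective}]\label{Af}
The function $f(x,\cdot)$ is convex on $Y$ for each $x\in X$, and $\nabla f$ is $L_f$-Lipschitz on $X\times Y$, where $L_f>0$.
\end{assumption}

\begin{assumption}[{\bf Lower-Level Constraints}]\label{Ag}
Each $g_i$ is convex on $X\times Y$.
\end{assumption}

\begin{assumption}[{\bf Multipliers}]\label{Am}
For each $x\in X$, problem \eqref{LL} has a solution with a Lagrange multiplier in $Z$.
\end{assumption}

Solutions and multipliers need not be unique. Besides $n$, $D$ and $L_f$, our bounds involve only
\[
\kappa:=\max_{X\times Y}\|\nabla_xf\|+\max_{\lambda\in Z}\max_{X\times Y}\|\lambda\nabla_xg\|+L_fD.
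\]

\subsection{Decomposition Results}

We allow $\gamma_1,\gamma_2\in(0,\infty]$ in \eqref{prox}, with $1/\infty=0$. Under Assumption \ref{Am}, a solution and its multiplier form a saddle point of the Lagrangian on $Y\times Z$. So $\gamma_1=\gamma_2=\infty$ gives $v$ itself.

\begin{lemma}\label{key}
Let Assumptions \ref{Af} and \ref{Ag} hold. Fix $(y,z)$ and put $w:=v_{\gamma,Z}(\cdot,y,z)$. For each $x\in X$, choose a saddle point $(\theta(x),\lambda(x))$ in \eqref{prox}, and set
\[
a(x):=\lambda(x)\nabla_xg(x,\theta(x))+\tfrac{L_f}2(x-x_0),\qquad b(x):=\nabla_xf(x,\theta(x))-\tfrac{L_f}2(x-x_0).
\]
Then, for all $x,x'\in X$,
\begin{equation}\label{keyeq}
w(x')-w(x)\ge\ip{a(x)+b(x')}{x'-x}+\frac{\|\theta(x')-\theta(x)\|^2}{2\gamma_1}.
\end{equation}
In particular, $(a,b)$ is a split gradient of size $\kappa$.
\end{lemma}

Having a split gradient is the only restriction on $v$. To state this for $n=1$, let $\omega(\xi;I)$ be the supremum over a compact interval $I$ of the distance between a function $\xi$ and its chord over $I$.

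\begin{theorem}\label{char}
For $w:X\to\R$, the following are equivalent.
\begin{itemize}
\item[(i)] $w$ is the value function of an LL problem satisfying Assumptions \ref{Af}--\ref{Am}.
\item[(ii)] The same holds with $Y\subset\R^n\times\R^n\times\R$, $f(x,y)=\ip{x}{y_2}+y_3$ and $g(x,y)=x-y_1$, and with a point of $Y$ that is strictly feasible for every $x\in X$.
\item[(iii)] $w(x)=H(x,x)$ for a Lipschitz convex-concave function $H$ on $\R^n\times\R^n$.
\item[(iv)] Inequality \eqref{trap} holds on $X$ for some bounded maps $\xi$ and $T$.
\end{itemize}
For $n=1$, they are also equivalent to the following.
\begin{itemize}
\item[(v)] $w$ is a primitive of a bounded measurable function $\xi$ for which $\sum_i\omega(\xi;I_i)$ is bounded over all finite partitions of $X$ into intervals $I_i$.
\end{itemize}
\end{theorem}

For comparison, when $n=1$ we have $\dc_0(w)<\infty$ exactly if $w$ is a primitive of a function of bounded variation. That condition sums the deviations of $\xi$ from constants, while (v) sums its deviations from affine functions. Our main result says that the two classes differ by at most a logarithm, in every dimension.

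\begin{theorem}\label{main}
Under Assumptions \ref{Af}--\ref{Am}, for every $\eps\in(0,\kappa D]$,
\[
\dc_\eps(v)<K_\eps:=700\,n^2\kappa\,\log_2\frac{2n^2\kappa D}{\eps}.
\]
The same bound holds for every function on $X$ that has a split gradient of size $\kappa$.
\end{theorem}

As a consequence, $v$ has piecewise linear surrogates that are almost as small as those of a convex function.

\begin{corollary}\label{poly}
In the setting of Theorem \ref{main}, $v$ is within $2\eps$ of a difference of two maxima of at most $(1+2\sqrt{K_\eps D/\eps})^n$ affine functions each. For fixed $n$, $\kappa$ and $D$, this number is $O\big((\eps^{-1}\log\eps^{-1})^{n/2}\big)$.
\end{corollary}

For the proximal Lagrangian value function, no approximation is needed.

\begin{theorem}\label{sqrt}
Under Assumptions \ref{Af} and \ref{Ag}, for all $\gamma_1\in(0,\infty)$, $\gamma_2\in(0,\infty]$ and $(y,z)$,
\[
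\dc_0\big(v_{\gamma,Z}(\cdot,y,z)\big)\le4\kappa+2L_f\sqrt{n\kappa D\gamma_1}.
\]
If Assumption \ref{Am} also holds and $f(x,\cdot)$ is $\mu$-strongly convex for each $x$, then $\dc_0(v)\le4\kappa+2L_f\sqrt{n\kappa D/\mu}$.
\end{theorem}

The usual argument, which convexifies by adding a quadratic, gives bounds of order $\gamma_1$ and $1/\mu$.

\section{Examples}\label{examples}

\subsection{One Upper-Level Variable}

The first three examples have $n=p=1$, $Y\subset\R^3$, $f(x,y)=xy_2+y_3$ and $g(x,y)=x-y_1$. They satisfy Assumptions \ref{Af}--\ref{Am} and Slater's condition.

\begin{proposition}\label{one}
\begin{itemize}
\item[(a)] There is such a problem whose value function is continuously differentiable, is nowhere twice differentiable, and is not DC on any interval.
\item[(b)] There is such a problem with $\dc_\eps(v)\ge\frac18\lfloor\log_6\frac1{24\eps}\rfloor$ for every $\eps>0$.
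\item[(c)] There are absolute constants $c,C>0$ with the following property. For all finite $\gamma_2\ge\gamma_1\ge C$, there is such a problem with $X,Y,Z$ inside balls of radius $C$ about the origin, and a point $(\bar y,0)\in Y\times Z$, for which $\dc_0(v_{\gamma,Z}(\cdot,\bar y,0))\ge c\sqrt{\gamma_1}$.
\end{itemize}
\end{proposition}

\subsection{Dimension and Joint Convexity}

In the next two examples the LL problem is a linear program and $Z$ is the unit simplex. Both attain the order $1/\eps$, which is the worst possible for a Lipschitz function.

{\bf Many UL variables.} Let $n$ be even, $h=n^{-1/2}$ and $X=[-h,h]^n$. Let $k$ range over the odd indices and $l$ over the even indices in $\{1,\dots,n\}$. Take
\begin{equation}\label{lp1}
\begin{gathered}
Y=\Big\{(q,\beta,t)\ \Big|\ |q_l|\le\beta_l,\ \sum_l\beta_l=1,\ |t|\le3\Big\},\\
f=t-\sum_lx_lq_l,\qquad g_{k,\pm}=\pm x_k+h\sum_{l<k}\beta_l-t.
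\end{gathered}
\end{equation}

\begin{proposition}\label{dim}
Problem \eqref{lp1} satisfies Assumptions \ref{Af}--\ref{Am} with $D=2$ and $\kappa\le4$. For $\eps=1/(4\sqrt n)$, it has $\dc_\eps(v)\ge\sqrt n/4=1/(16\eps)$.
\end{proposition}

{\bf Constraints convex in $y$ only.} Let $X=[0,1]$ and $h=1/N$, and let $k,l$ range over $\{0,\dots,N\}$. Take
\begin{equation}\label{lp2}
Y=\Big\{(\beta,t)\ \Big|\ \beta\ge0,\ \sum_l\beta_l=1,\ |t|\le2\Big\},\qquad f=t,\qquad g_k=\sum_{l\ne k}\beta_l\,\frac{x-lh}{k-l}-t.
\end{equation}
Each $g_k$ is affine in $y=(\beta,t)$, and its gradient and Hessian have norm at most $3$.

\begin{proposition}\label{nonjoint}
Problem \eqref{lp2} satisfies Assumptions \ref{Af} and \ref{Am} with $n=D=1$ and $\kappa\le2$. For $\eps=1/(16N)$, it has $\dc_\eps(v)\ge1/(128\eps)$.
\end{proposition}

\section{Conclusions}

Removing the proximal terms from the proximal Lagrangian value function can destroy the DC property. Under joint convexity of the constraints, the worst-case loss is exactly logarithmic in the accuracy. Three questions remain open. The optimal power of $n$ in Theorem \ref{main} lies between $1/2$ and $2$. Our decompositions are existence results, and we do not know how to evaluate them efficiently for large $n$. Finally, our non-DC examples place their irregularity in the set $Y$. We do not know whether $v$ is DC when $Y$ is a box and the constraints are smooth and satisfy Slater's condition.

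\appendix
\section{Appendix}

The contents of the appendix are:
\begin{itemize}
\item further related work (Section \ref{rw2});
\item the proofs of Lemmas \ref{ext} and \ref{key} and of Theorem \ref{char} (Section \ref{Achar});
\item quoted facts and auxiliary lemmas (Section \ref{Aaux});
\item the proof of Theorem \ref{major} (Section \ref{Amajor});
\item the proofs of Theorems \ref{main} and \ref{sqrt} and of Corollary \ref{poly} (Section \ref{Amain});
\item the proofs for the examples (Section \ref{Aex}).
\end{itemize}
We write $\Delta_dw(x):=w(x+d)+w(x-d)-2w(x)$.

\subsection{Expanded Related Work}\label{rw2}

{\bf Traces and Interpolation.} Inequality \eqref{split} is the interpolation condition for convex-concave functions (see \cite{KGK24}), restricted to the diagonal. The diagonals of separately convex functions are studied by Kurka and Pokorn\'y \cite{KP17}. Condition (v) of Theorem \ref{char} is a form of the bounded Zygmund variation used by Hu and Sullivan \cite{HS97}.

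{\bf Techniques.} The use of a Neumann problem and its lower contact set in Theorem \ref{major} is modeled on Cabr\'e's proof of the isoperimetric inequality \cite{Cab08}. We have not seen Theorem \ref{major} itself in the literature. The dyadic telescoping in Lemma \ref{tele} is classical for Zygmund classes \cite{Zyg45}. The smoothing in Lemma \ref{entropic} is the log-Laplace transform behind the entropic barrier \cite{BE19}. Lemma \ref{HU} is the Hyers--Ulam theorem \cite{HU52}, and Corollary \ref{poly} uses Dudley's argument \cite{Dud74}. Dyadic trees, as in Proposition \ref{dim}, appear as an obstruction to DC approximation in \cite{Cep98}.

\subsection{Equivalent Descriptions of Value Functions}\label{Achar}

\begin{proof}[Proof of Lemma \ref{ext}]
Let $\alpha=\sup\|a\|$ and $\beta=\sup\|b\|$. For $e\in E$, put $y(e):=(e,\,b(e),\,w(e)-\ip{b(e)}{e})$. Let $Y_0$ be the closed convex hull of these points, which is compact. Then
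\begin{equation}\label{support}
\ip{x}{y_2}+y_3+\ip{a(x)}{x-y_1}\ge w(x)\qquad\forall x\in E,\ y\in Y_0,
\end{equation}
with equality at $y=y(x)$. Indeed, the left side is affine in $y$, and at $y=y(e)$ the inequality is \eqref{split}. Define
\[
H(s,t):=\min_{y\in Y_0}\big\{\ip{t}{y_2}+y_3+\alpha\|s-y_1\|\big\}.
\]
This function is convex and $\alpha$-Lipschitz in $s$, and concave and $\beta$-Lipschitz in $t$. For $x\in E$, inequality \eqref{support} and the choice $y=y(x)$ give, respectively,
\begin{equation}\label{subsuper}
H(s,x)\ge w(x)+\ip{a(x)}{s-x},\qquad H(x,t)\le w(x)+\ip{b(x)}{t-x}\qquad\forall s,t.
\end{equation}
Thus $H(x,x)=w(x)$ on $E$.

For $x\notin E$, set $w(x):=H(x,x)$. Let $a(x)$ be a subgradient of $H(\cdot,x)$ at $x$, and let $b(x)$ be a supergradient of $H(x,\cdot)$ at $x$. Then \eqref{subsuper} holds for all $x$, with $\|a\|\le\alpha$ and $\|b\|\le\beta$. Hence
\[
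w(x)+\ip{a(x)}{x'-x}\le H(x',x)\le w(x')+\ip{b(x')}{x-x'},
\]
which is \eqref{split}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
Let $\cL(x,\theta,\lambda)$ be the expression in braces in \eqref{prox}. Saddle points exist because $Y$ and $Z$ are compact and convex. Write $\theta=\theta(x)$, $\lambda=\lambda(x)$, $\theta'=\theta(x')$ and $d=x'-x$. The saddle point property gives $w(x')\ge\cL(x',\theta',\lambda)$. Smoothness of $f$ in $x$, convexity of $f$ in $y$, and joint convexity of $\lambda g$ give
\begin{align*}
f(x',\theta')&\ge f(x,\theta')+\ip{\nabla_xf(x',\theta')}{d}-\tfrac{L_f}2\|d\|^2,\\
f(x,\theta')&\ge f(x,\theta)+\ip{\nabla_yf(x,\theta)}{\theta'-\theta},\\
\lambda g(x',\theta')&\ge\lambda g(x,\theta)+\ip{\lambda\nabla_xg(x,\theta)}{d}+\ip{\lambda\nabla_yg(x,\theta)}{\theta'-\theta}.
\end{align*}
Add these inequalities and expand $\|\theta'-y\|^2$ around $\theta$. This yields
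\[
\cL(x',\theta',\lambda)\ge w(x)+\ip{a(x)+b(x')}{d}+\ip{\nabla_\theta\cL(x,\theta,\lambda)}{\theta'-\theta}+\frac{\|\theta'-\theta\|^2}{2\gamma_1}.
\]
The third term on the right is nonnegative, since $\theta$ minimizes $\cL(x,\cdot,\lambda)$ over $Y$.
\end{proof}

The restriction of \eqref{trap} to a line $t\mapsto x+td$ is again of the form \eqref{trap}, with $\ip{\xi}{d}$ and $\ip{T}{d}$ in place of $\xi$ and $T$. So the next lemma applies on every line.

\begin{lemma}\label{line}
Let \eqref{trap} hold on an interval, with $\xi$ and $T$ bounded. Then:
\begin{itemize}
\item[(a)] $\omega(\xi;[r,t])\le2(T(t)-T(r))$ for $r<t$;
\item[(b)] $w'=\xi$ almost everywhere;
\item[(c)] $|w(r+3)-3w(r+2)+3w(r+1)-w(r)|\le\frac32(T(r+3)-T(r))$.
\end{itemize}
\end{lemma}

\begin{proof}
For $r<t$, put $e_{r,t}:=2\frac{w(t)-w(r)}{t-r}-\xi(r)-\xi(t)$. Then \eqref{trap} reads $|e_{r,t}|\le T(t)-T(r)$.

(a) For $s=(1-\vartheta)r+\vartheta t$ with $\vartheta\in(0,1)$, we have
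\[
\xi(s)-(1-\vartheta)\xi(r)-\vartheta\xi(t)=e_{r,t}-\vartheta e_{r,s}-(1-\vartheta)e_{s,t}.
\]

(b) At almost every $r$, the Lipschitz function $w$ is differentiable and $T$ is continuous. At such a point $e_{r,t}\to0$ as $t\downarrow r$, so $\xi(r+)$ exists and equals $2w'(r)-\xi(r)$. Apply (a) at the midpoint of $[r,t]$ and let $t\downarrow r$. This gives $\xi(r+)=\xi(r)$.

(c) The third difference equals $\frac34(e_{r,r+1}-e_{r+1,r+2}+e_{r+2,r+3}-e_{r,r+3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
Clearly (ii) implies (i). Lemma \ref{key} shows that (i) implies (iv), and Lemma \ref{ext} shows that (iv) implies (iii). The last paragraph of the proof of Lemma \ref{ext} shows that (iii) implies (iv).

Assume (iv), and set $a=(\xi+T)/2$ and $b=(\xi-T)/2$. Adding a constant vector to $a$ and subtracting it from $b$ preserves \eqref{split}, so we may assume $a\ge0$. Form $Y_0$ as above. Choose $\hat y=(\hat y_1,0,\hat y_3)$ with $\hat y_1>x$ componentwise for all $x\in X$, and with $\hat y_3$ so large that \eqref{support} holds at $\hat y$. Let $Y=\mathrm{conv}(Y_0\cup\{\hat y\})$. Then $y(x)$ minimizes $f(x,\cdot)+a(x)g(x,\cdot)$ over $Y$, and $g(x,y(x))=0$. So $y(x)$ solves \eqref{LL} with multiplier $a(x)$ and value $w(x)$. Taking for $Z$ a box that contains $a(X)$ proves (ii).

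Now let $n=1$. Lemma \ref{line}(a,b) shows that (iv) implies (v). Assume (v). Let $T(t)$ be twice the supremum of $\sum_i\omega(\xi;I_i)$ over partitions of $[\min X,t]$. Then $T$ is bounded and $T(t)-T(r)\ge2\omega(\xi;[r,t])$. For the points $r<t$, the left side of \eqref{trap} is the absolute value of the integral of $\xi$ minus its chord. It is therefore at most $(t-r)\,\omega(\xi;[r,t])$, and (iv) follows.
\end{proof}

\subsection{Auxiliary Lemmas}\label{Aaux}

We quote four facts.
\begin{itemize}
\item[(F1)] Let $M\in C^\infty(\R^n;\R^n)$ be Lipschitz and strongly monotone. If $u\in H^1(B)$ solves $\mathrm{div}\,M(\nabla u)=1$ weakly in an open ball $B$, then $u\in C^\infty(B)$. This is the De Giorgi--Nash theorem applied to difference quotients of $u$, followed by Schauder theory \cite[Chapters 6 and 8]{GT}.
\item[(F2)] A log-concave probability density $\rho$ on $\R^k$ with mean $\bar q$ satisfies $\sup\rho\le e^k\rho(\bar q)$ \cite{Fra97}.
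\item[(F3)] If $\zeta$ is a real linear function of a log-concave random vector, then $|\E(\zeta-\E\zeta)^3|\le2(\mathrm{Var}\,\zeta)^{3/2}$ \cite{BE19}.
\item[(F4)] The function $\sum_{k\ge1}4^{-k}\sin(4^kx)$ has a finite derivative at no point \cite{Har16}.
\end{itemize}

The first lemma bounds a second difference of $w$ by second differences of $\Phi$ at all larger scales.

\begin{lemma}\label{tele}
Let $w$ have a split gradient on $\R^n$, and let $\Phi$ be as in Theorem \ref{major} for $T=a-b$. Then, for all $x$ and $d$,
\[
|\Delta_dw(x)|\le6\sum_{k\ge2}4^{-k}\Delta_{2^kd}\Phi(x).
\]
\end{lemma}

\begin{proof}
Put $\hat T(t)=\ip{T(x+td)}{d}$, which is nondecreasing. Convexity of \eqref{majoreq} gives
\[
\Delta_{4d}\Phi(x)\ge\int_0^4\big(\hat T(t)-\hat T(-t)\big)dt\ge2\big(\hat T(2)-\hat T(-2)\big).
\]
The quantity $\Delta_{2d}w(x)-4\Delta_dw(x)$ is the fourth difference of $t\mapsto w(x+td)$ on $\{-2,\dots,2\}$. It is a difference of two third differences, so Lemma \ref{line}(c) gives
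\[
|\Delta_{2d}w(x)-4\Delta_dw(x)|\le3\big(\hat T(2)-\hat T(-2)\big)\le\tfrac32\Delta_{4d}\Phi(x).
\]
Apply this with $2^kd$ in place of $d$. The numbers $s_k:=4^{-k}\Delta_{2^kd}w(x)$ then satisfy
\[
|s_{k+1}-s_k|\le6\cdot4^{-(k+2)}\Delta_{2^{k+2}d}\Phi(x).
\]
Since $w$ is Lipschitz, $s_k\to0$. Summing over $k\ge0$ proves the claim.
\end{proof}

The second lemma converts a large-scale second difference into a small-scale one. The function $\Phi_\tau$ depends only on a height $\tau$, so it serves all points, directions and scales at once.

\begin{lemma}\label{entropic}
Let $\Phi$ be convex and $K$-Lipschitz on $\R^n$, and let $\tau>0$. There is a convex $K$-Lipschitz function $\Phi_\tau$ such that, for all $x,d\in\R^n$ and $\sigma\ge1$,
\[
\Delta_{\sigma d}\Phi(x)\ge3n\tau\quad\Longrightarrow\quad\Delta_d\Phi_\tau(x)\ge\frac{\tau}{16\sigma^2}.
\]
\end{lemma}

\begin{proof}
We may assume that $\Phi$ is not affine. The domain of the conjugate $\Phi^*$ lies in the ball of radius $K$. Using Lebesgue measure on its affine hull, define
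\[
\Phi_\tau(x):=\tau\log\int\exp\Big(\frac{\ip{q}{x}-\Phi^*(q)}{\tau}\Big)dq.
\]
The normalized integrand is a log-concave density $\rho_x$. The function $\Phi_\tau$ is smooth and convex, and $\nabla\Phi_\tau(x)$ is the mean of $\rho_x$. Hence $\Phi_\tau$ is $K$-Lipschitz.

Let $q_\pm:=\nabla\Phi_\tau(x\pm\sigma d)$. By (F2) and $\Phi^{**}=\Phi$,
\[
\Phi(x\pm\sigma d)\le n\tau+\ip{q_\pm}{x\pm\sigma d}-\Phi^*(q_\pm)\le n\tau+\Phi(x)\pm\sigma\ip{q_\pm}{d}.
\]
Put $\psi(t):=\Phi_\tau(x+t\sigma d)/\tau$. Adding the two inequalities gives
\[
\Delta_{\sigma d}\Phi(x)\le2n\tau+\tau\big(\psi'(1)-\psi'(-1)\big).
\]
So the hypothesis yields $\psi''(t_0)\ge1/2$ for some $t_0\in[-1,1]$.

Now $\psi''(t)$ and $\psi'''(t)$ are the variance and the third central moment of $\sigma\ip{q}{d}/\tau$ under $\rho_{x+t\sigma d}$. These measures have a common support, so $\psi''>0$ everywhere. By (F3), $(\psi'')^{-1/2}$ is $1$-Lipschitz. It is therefore at most $\sqrt2+2<4$ on $[-1,1]$. Thus $\psi''\ge1/16$ there, and $\Delta_d\Phi_\tau(x)=\tau\Delta_{1/\sigma}\psi(0)\ge\tau/(16\sigma^2)$.
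\end{proof}

\begin{lemma}\label{HU}
Let $\delta\ge0$, and let $u:\R^n\to\R$ be continuous with $\Delta_du(x)\ge-\delta$ for all $x,d$. Then the convex envelope $\varphi$ of $u$ satisfies $u-n\delta\le\varphi\le u$.
\end{lemma}

\begin{proof}
On a segment, let $e$ be the maximum of $u$ minus its chord, attained at $x$. Reflect the nearer endpoint through $x$. The hypothesis gives $0+e-2e\ge-\delta$, so $e\le\delta$. By induction, Jensen's inequality for $n+1$ points holds up to an error $n\delta$. By Carath\'eodory's theorem, convex combinations of $n+1$ points suffice to compute the envelope.
\end{proof}

\subsection{Proof of Theorem \ref{major}}\label{Amajor}

{\bf Step 1: an elliptic problem.} A monotone map is continuous almost everywhere \cite[Chapter 12]{RW}, hence measurable. For $\eta>0$, let $T_\eta$ be the convolution of $T$ with a smooth probability density supported in the ball of radius $\eta$. Set
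\[
M(x):=T_\eta(x)+\eta x,\qquad\bar\kappa:=\kappa+2\sqrt\eta,\qquad R:=n\bar\kappa,\qquad B:=\{q\in\R^n\mid\|q\|<R\}.
\]
The map $M$ is smooth and Lipschitz, and the symmetric part $S(x)$ of $\nabla M(x)$ satisfies $S(x)\succeq\eta I$. Also $\|M(x)\|<\bar\kappa$ whenever $\|x\|\le\eta^{-1/2}$.

We seek $u\in H^1(B)$ such that
\begin{equation}\label{weak}
\int_B\ip{M(\nabla u)}{\nabla\chi}=\bar\kappa\int_{\partial B}\chi-\int_B\chi\qquad\forall\chi\in H^1(B).
\end{equation}
The right side vanishes on constants, because $|B|=\frac Rn|\partial B|$. The left side defines a Lipschitz and strongly monotone operator on the Hilbert space $H^1(B)/\R$. By the Browder--Minty theorem, a solution exists. By (F1), it is smooth in $B$ and satisfies
\begin{equation}\label{pde}
\mathrm{tr}\big(S(\nabla u)\,\nabla^2u\big)=1\quad\text{in }B.
\end{equation}

{\bf Step 2: interior contact.} Fix $x$ with $\|x\|\le\eta^{-1/2}$. We claim that $U(q):=u(q)-\ip{x}{q}$ attains its infimum over the open ball $B$.

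For $\delta\in(0,R)$, let $\phi(q):=\frac1{2\eta}(\|q\|-R+\delta)_+^2$. Since $\|\nabla\phi\|\le\delta/\eta$ on $\overline B$, we can fix $\delta$ so small that $\|M(x+\nabla\phi)\|\le\bar\kappa$ there. On the shell $R-\delta<\|q\|<R$, we have $\nabla^2\phi\succeq0$ and $\mathrm{tr}\,\nabla^2\phi\ge1/\eta$. Hence $\mathrm{div}\,M(x+\nabla\phi)\ge1$ on the shell.

Let $U_0$ be the minimum of $U$ over the inner ball $\|q\|\le R-\delta$, and put $\chi:=(U_0+\phi-U)_+\in H^1(B)$. This function vanishes on the inner ball. Integration by parts on the shell, followed by \eqref{weak}, gives
\[
\int_B\ip{M(x+\nabla\phi)}{\nabla\chi}\le\bar\kappa\int_{\partial B}\chi-\int_B\chi=\int_B\ip{M(\nabla u)}{\nabla\chi}.
\]
We have $\nabla\chi=x+\nabla\phi-\nabla u$ where $\chi>0$, and $\nabla\chi=0$ almost everywhere else. Strong monotonicity gives $\eta\int_B\|\nabla\chi\|^2\le0$. So $\chi=0$, and $U\ge U_0$ on $B$. This proves the claim.

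{\bf Step 3: the conjugate.} Define $\Psi_\eta(x):=\sup_{q\in B}\{\ip{x}{q}-u(q)\}$. By Step 2 it is finite at $0$. It is therefore finite, convex and $R$-Lipschitz on $\R^n$.

Let $\|x\|\le\eta^{-1/2}$, and let $q\in B$ attain the supremum. Then $\nabla u(q)=x$ and $Q:=\nabla^2u(q)\succeq0$. Write $S=S(x)$. By \eqref{pde}, the positive semidefinite matrix $S^{1/2}QS^{1/2}$ has trace $1$. So it is at most $I$, which gives $SQS\preceq S$. Using the point $q+Sd$ in the supremum, we obtain as $d\to0$
\begin{align*}
\Psi_\eta(x+d)&\ge\Psi_\eta(x)+\ip{q}{d}+\ip{Sd}{d}-\tfrac12\ip{SQSd}{d}+o(\|d\|^2)\\
&\ge\Psi_\eta(x)+\ip{q}{d}+\tfrac12\ip{Sd}{d}+o(\|d\|^2).
\end{align*}
Consequently, on any segment inside the ball of radius $\eta^{-1/2}$, the continuous function
\begin{equation}\label{pre}
t\mapsto\Psi_\eta(x+td)-\int_0^t\ip{M(x+sd)}{d}\,ds
\end{equation}
has a nonnegative lower symmetric second derivative at every interior point. Such a function is convex. Indeed, after adding any positive multiple of $t^2$, its difference with an affine function has no interior maximum.

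{\bf Step 4: the limit.} By the Arzel\`a--Ascoli theorem, $\Psi_\eta-\Psi_\eta(0)$ converges locally uniformly, along some sequence $\eta\to0$, to a convex $n\kappa$-Lipschitz function $\Phi$. Fix $x$ and $d$, and put $\hat T(t)=\ip{T(x+td)}{d}$. For $s>0$ and $\|e\|\le\eta$, monotonicity of $T$ between $x+td+e$ and $x+(t\pm s)d$ gives
\[
\hat T(t-s)-\frac{2\kappa\eta}{s}\le\ip{T(x+td+e)}{d}\le\hat T(t+s)+\frac{2\kappa\eta}{s}.
\]
Hence $\ip{M(x+td)}{d}\to\hat T(t)$ at every continuity point of the nondecreasing function $\hat T$. By dominated convergence, \eqref{pre} minus $\Psi_\eta(0)$ converges pointwise to \eqref{majoreq}. That function is therefore convex. \qed

\subsection{Proofs of the Decomposition Results}\label{Amain}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{key}, it suffices to treat a function $w$ with a split gradient of size $\kappa$. Extend it to $\R^n$ by Lemma \ref{ext}, and take $\Phi$ from Theorem \ref{major}. Put
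\[
K:=n\kappa,\qquad\delta:=\eps/n,\qquad J:=\lfloor\log_2(KD/\delta)\rfloor,\qquad\tau_j:=2^j\delta/(3n).
\]
With the functions $\Phi_{\tau_j}$ of Lemma \ref{entropic}, define the convex function
\[
\varphi_2(x):=576\,n\sum_{j=0}^J\Phi_{\tau_j}(x)+\frac{24K}{D}\|x-x_0\|^2.
\]
Fix $x,d\in\R^n$, and write $A_k:=\Delta_{2^kd}\Phi(x)$. The function $t\mapsto\Delta_{td}\Phi(x)$ is convex and vanishes at $0$, so $A_{k+1}\ge2A_k$. We divide the sum $\sum_{k\ge2}4^{-k}A_k$ of Lemma \ref{tele} into three parts.
\begin{itemize}
\item The terms with $A_k<\delta$ contribute at most $\delta/12$.
\item If $\delta\le A_k<KD$, choose $j\in\{0,\dots,J\}$ with $3n\tau_j\le A_k<6n\tau_j$. Lemma \ref{entropic} with $\sigma=2^k$ gives $4^{-k}A_k\le96n\,\Delta_d\Phi_{\tau_j}(x)$. Different $k$ give different $j$, since $A_{k+1}\ge2A_k$. So these terms contribute at most $96n\sum_j\Delta_d\Phi_{\tau_j}(x)$.
\item If $A_k\ge KD$, the Lipschitz bound $A_k\le2^{k+1}K\|d\|$ gives $4^{-k}A_k\le4K^2\|d\|^2/A_k$. Since $A_k$ at least doubles at each step, these terms contribute at most $8K\|d\|^2/D$.
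\end{itemize}
Multiplying by $6$, we obtain $|\Delta_dw(x)|\le\delta+\Delta_d\varphi_2(x)$. By Lemma \ref{HU}, the convex envelope $\varphi_1$ of $u:=w+\varphi_2$ satisfies $u-\eps\le\varphi_1\le u$. Thus $|w-(\varphi_1-\varphi_2)|\le\eps$.

On the ball of radius $2D$ about $x_0$, both $\varphi_2$ and $u$ are Lipschitz with constant $\Lambda:=576n(J+1)K+96K+\kappa$. If $q\ne0$ is a subgradient of $\varphi_1$ at $x\in X$, then
\[
D\|q\|\le\varphi_1(x+Dq/\|q\|)-\varphi_1(x)\le\Lambda D+\eps.
\]
So $\varphi_1$ and $\varphi_2$ are $(\Lambda+\kappa)$-Lipschitz on $X$. Since $1\le J+1\le\log_2(2n^2\kappa D/\eps)$, we have $\Lambda+\kappa<K_\eps$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{poly}]
Let $\varphi$ be either of the two convex functions above, with subgradients $q(x)$ of norm at most $K_\eps$ on $X$. The points $P(x):=x+Dq(x)/K_\eps$, $x\in X$, lie in a ball of radius $2D$. For $\rho:=2\sqrt{\eps D/K_\eps}$, choose a maximal $\rho$-separated subset $\{P(x_i)\}$. It has at most $(1+4D/\rho)^n$ elements. For each $x\in X$ there is an index $i$ with $\|P(x)-P(x_i)\|\le\rho$, and then
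\[
0\le\varphi(x)-\varphi(x_i)-\ip{q(x_i)}{x-x_i}\le\ip{q(x)-q(x_i)}{x-x_i}\le\frac{K_\eps\rho^2}{4D}=\eps.
\]
So each of $\varphi_1$ and $\varphi_2$ exceeds a maximum of this many affine minorants by at most $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sqrt}]
Use the notation of Lemma \ref{key}. For $x,x'\in X$, write $d=x'-x$ and $e=\theta(x')-\theta(x)$. Adding \eqref{keyeq} to its counterpart with $x$ and $x'$ exchanged gives
\[
\ip{T(x')-T(x)}{d}\ge\|e\|^2/\gamma_1.
\]
Since $\xi=T+2b$ and $\nabla f$ is $L_f$-Lipschitz, for any $A>0$ we get
\[
\ip{\xi(x')-\xi(x)}{d}\ge-2L_f\|e\|\|d\|-3L_f\|d\|^2\ge-A\ip{T(x')-T(x)}{d}-A'\|d\|^2,
\]
where $A':=3L_f+L_f^2\gamma_1/A$. So the map $G(x):=\xi(x)+AT(x)+A'(x-x_0)$ is monotone on $X$.

Extend $T$ by Lemma \ref{ext}, and take $\Phi$ from Theorem \ref{major}. Put $\varphi_2:=A\Phi+\frac{A'}2\|\cdot-x_0\|^2$ and $\varphi_1:=w+\varphi_2$. By Lemma \ref{line}(b), along any segment in $X$,
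\[
\varphi_1(x+td)=\text{const}+\int_0^t\ip{G(x+sd)}{d}\,ds+A\Big(\Phi(x+td)-\int_0^t\ip{T(x+sd)}{d}\,ds\Big).
\]
Both nonconstant terms are convex in $t$, so $\varphi_1$ is convex on $X$. Both functions are $(\kappa+An\kappa+A'D)$-Lipschitz on $X$. The choice $A=L_f\sqrt{\gamma_1D/(n\kappa)}$ and the bound $L_fD\le\kappa$ give the first claim.

If $f(x,\cdot)$ is $\mu$-strongly convex, the second of the three inequalities in the proof of Lemma \ref{key} gains the term $\frac\mu2\|\theta'-\theta\|^2$. So \eqref{keyeq} holds for $v$ with $1/\mu$ in place of $\gamma_1$, and the same argument applies.
\end{proof}

\subsection{Proofs for the Examples}\label{Aex}

The secant slopes of a convex $K$-Lipschitz function $\varphi$ of one variable increase within $[-K,K]$. So $\sum_i\Delta_{d_i}\varphi(x_i)/d_i\le2K$ for nonoverlapping intervals $[x_i-d_i,x_i+d_i]\subseteq X$. It follows that
\begin{equation}\label{test}
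\dc_\eps(w)\ge\frac14\sum_i\frac{|\Delta_{d_i}w(x_i)|-4\eps}{d_i}.
\end{equation}
We also use $W_N(x):=\sum_{k=1}^N4^{-k}\sin(4^kx)$, where $N\le\infty$. For an interval $I$ of length $h$,
\begin{equation}\label{zyg}
\omega(W_N;I)\le\sum_k\min\{2\cdot4^{-k},\,4^kh^2/8\}\le2h.
\end{equation}

\begin{proof}[Proof of Proposition \ref{one}(a)]
By \eqref{zyg} and Theorem \ref{char}, a primitive of $W_\infty$ on $[0,1]$ is a value function of the stated form. By (F4), it is nowhere twice differentiable. If it were DC on an interval, $W_\infty$ would have locally bounded variation there. It would then be differentiable almost everywhere on that interval, contradicting (F4).
\end{proof}

\begin{proof}[Proof of Proposition \ref{one}(b)]
Consider the middle-thirds Cantor set in $X=[0,1]$, with its natural probability measure $\nu$. Generation $k$ has $2^k$ closed intervals and $2^{k-1}$ new open gaps, all of length $3^{-k}$. On the Cantor set, define
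\[
\xi\Big(\sum_{i\ge1}2\sigma_i3^{-i}\Big):=\sum_{i\ge1}\sigma_i\big(-\tfrac12\big)^{i-1},\qquad\sigma_i\in\{0,1\},
\]
and extend $\xi$ affinely across each gap. Its oscillation on an interval of generation $j$ is at most $2^{1-j}$. Its increment across a gap of generation $k$ is $\frac43(-\frac12)^{k-1}$, so its slope there has absolute value $\frac83(\frac32)^k$.

We claim that $\omega(\xi;I)\le20\nu(I)$ for every nondegenerate interval $I$. Let $G$ be a gap of the lowest generation $k$ that meets $I$. Then $I$ lies in the interval of generation $k-1$ that contains $G$. Let $\ell$ be the affine function that agrees with $\xi$ on $G$. Take $s\in I\setminus\overline G$, and let $e$ be the nearer endpoint of $G$. Then $3^{-j-1}<|s-e|\le3^{-j}$ for some $j\ge k$.

The points $s$ and $e$ lie in one interval of generation $j$. The segment between them lies in $I$ and contains an interval of generation $j+1$, so $\nu(I)\ge2^{-j-1}$. Therefore
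\[
|\xi(s)-\ell(s)|\le2^{1-j}+\tfrac83\big(\tfrac32\big)^k3^{-j}\le\tfrac{14}3\,2^{-j}\le10\nu(I).
\]
The chord of $\xi$ over $I$ is then also within $10\nu(I)$ of $\ell$, which proves the claim.

By Theorem \ref{char}, a primitive $v$ of $\xi$ is a value function of the stated form. Apply \eqref{test} to all gaps of generations $k$ with $24\cdot6^k\eps\le1$. Each such gap contributes $\frac43\,2^{-k}-8\cdot3^k\eps\ge2^{-k}$ to the sum. So each such generation contributes at least $1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{one}(c)]
We first prescribe the saddle point and then build $Y$ around it. Let $X=[0,2\pi]$ and $W=W_N$, where the finite $N$ is chosen below. Then $|W|\le1$, $|W'|\le N$ and $\int_XW'^2=\pi N$. Define
\[
P(x):=\int_0^x\Big(8+\frac{W'^2}{N}\Big),\qquad\lambda:=W+P+1,\qquad\theta_1(x):=x-\frac{\lambda(x)}{\gamma_2},\qquad\theta_2:=W-P-1.
\]
Note that $0\le\lambda\le60$. Put $w(x):=\frac{\lambda(0)^2}{2\gamma_2}+2\int_0^xW$ and $\bar y:=(\theta_1(0),\theta_2(0),0)$. The expression in braces in \eqref{prox} is
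\[
\cL(x,\theta,\lambda)=x\theta_2+\theta_3+\lambda(x-\theta_1)+\frac{\|\theta-\bar y\|^2}{2\gamma_1}-\frac{\lambda^2}{2\gamma_2}.
\]
We define $\theta_3(x)$ by $\cL(x,\theta(x),\lambda(x))=w(x)$, that is, by
\[
\theta_3+\frac{\theta_3^2}{2\gamma_1}=w-x\theta_2-\frac{\lambda^2}{2\gamma_2}-\frac{(\theta_1-\bar y_1)^2+(\theta_2-\bar y_2)^2}{2\gamma_1}.
\]
The right side is bounded by an absolute constant and vanishes at $x=0$. For large $\gamma_1$, the larger root exists and is a $2$-Lipschitz function of the right side. With this root, $\theta(0)=\bar y$, and $\theta$ is bounded by an absolute constant.

For $x,e\in X$, let $\Pi:=(P(e)-P(x))(e-x)$. The definition of $P$ and the Cauchy--Schwarz inequality give
\[
8(e-x)^2\le\Pi,\qquad(W(e)-W(x))^2\le N\Pi,\qquad(P(e)-P(x))^2\le(8+N)\Pi.
\]
The increments of $\theta$ and $\lambda$ are bounded by an absolute constant times the sum of the increments of $x$, $W$ and $P$. Hence, for an absolute constant $C_1$,
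\[
\|\theta(e)-\theta(x)\|^2+(\lambda(e)-\lambda(x))^2\le C_1N\Pi.
\]
Choose $N:=\lfloor\gamma_1/C_1\rfloor$. By \eqref{zyg} and $\gamma_2\ge\gamma_1$,
\begin{equation}\label{slack}
\begin{aligned}
w(e)-w(x)-(\lambda(x)+\theta_2(e))(e-x)&\ge\Pi-4(e-x)^2\ge\frac\Pi2\\
&\ge\frac{\|\theta(e)-\theta(x)\|^2}{2\gamma_1}+\frac{(\lambda(e)-\lambda(x))^2}{2\gamma_2}.
\end{aligned}
\end{equation}
By the choice of $\theta_1$, the number $\lambda(e)$ maximizes the quadratic $\cL(e,\theta(e),\cdot)$ over $\R$. Thus
\[
\cL(x,\theta(e),\lambda(x))=w(e)-\frac{(\lambda(e)-\lambda(x))^2}{2\gamma_2}-(\lambda(x)+\theta_2(e))(e-x).
\]
By \eqref{slack}, this is at least $\cL(x,\theta(x),\lambda(x))+\|\theta(e)-\theta(x)\|^2/(2\gamma_1)$. Equivalently,
\[
\ip{\nabla_\theta\cL(x,\theta(x),\lambda(x))}{y-\theta(x)}\ge0\quad\text{for }y=\theta(e).
\]
For large $\gamma_1$, this gradient is bounded by an absolute constant, and its third coordinate is at least $1/2$. So the inequality also holds at $\hat y:=(2\pi+1,0,C_2)$, for a large absolute constant $C_2$.

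Let $Y:=\mathrm{conv}(\theta(X)\cup\{\hat y\})$. Since $g(x,\hat y)\le-1$, the LL multipliers exist and are bounded by an absolute constant $r\ge60$. Let $Z:=[0,r]$. We have shown that $(\theta(x),\lambda(x))$ is the saddle point on $Y\times Z$. Hence $v_{\gamma,Z}(\cdot,\bar y,0)=w$.

The total variation of $w'$ is $2\int_X|W'|$, and it is at most $4\,\dc_0(w)$. A relation $\pm4^i\pm4^j\pm4^k\pm4^l=0$ forces the terms to cancel in pairs, so $\int_XW'^4=O(N^2)$. H\"older's inequality now gives
\[
\int_X|W'|\ge\Big(\int_XW'^2\Big)^{3/2}\Big(\int_XW'^4\Big)^{-1/2}\ge c'\sqrt N
\]
for an absolute constant $c'>0$, which proves the claim.
\end{proof}

In both \eqref{lp1} and \eqref{lp2}, we may take $L_f=1$. Multipliers exist by linear programming duality. They sum to $1$, because the bounds on $t$ are inactive at a solution. Also $\|\lambda\nabla_xg\|\le1$ on the simplex. This gives Assumption \ref{Am} and the stated bounds on $\kappa$.

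\begin{proof}[Proof of Proposition \ref{dim}]
Eliminating $q$ and $t$ gives
\[
v(x)=\min_\beta\max_k\sum_l\beta_l\big(|x_k|-|x_l|+h\mathbf 1_{l<k}\big),
\]
where $\beta$ ranges over the unit simplex. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and put $x^j:=h(\sigma_1,\dots,\sigma_j,0,\dots,0)$. For odd $j$, the choice $k=j$ gives $v(x^j)\ge h$. For even $j>0$, the choice $\beta_j=1$ gives $v(x^j)\le0$. The choice $\beta_n=1$ gives $v(x^0)\le0$.

Suppose that $|v-(\varphi_1-\varphi_2)|\le h/4$, with $\varphi_1,\varphi_2$ convex and $K$-Lipschitz. Since $(x^j)$ is a martingale, $\E\varphi_1(x^j)$ and $\E\varphi_2(x^j)$ are nondecreasing in $j$. For odd $j$, it follows that $\E\varphi_1(x^j)-\E\varphi_1(x^{j-1})\ge h/2$. As $\|x^n-x^0\|=1$, summing over $j$ gives $K\ge nh/4=\sqrt n/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{nonjoint}]
At $x=jh$, the choice $\beta_j=1$, $t=0$ is feasible, so $v(jh)\le0$. If $|x-kh|\le h/2$, then for $l\ne k$
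\[
\frac{x-lh}{k-l}=h+\frac{x-kh}{k-l}\ge\frac h2.
\]
So $g_k\le0$ forces $t\ge\frac h2(1-\beta_k)$. At $x=(j+\frac12)h$, this applies to both $k=j$ and $k=j+1$. Since $\min\{\beta_j,\beta_{j+1}\}\le\frac12$, we get $v(x)\ge h/4$ there. Thus $|\Delta_{h/2}v|\ge h/2$ at each of these $N$ midpoints. With $\eps=h/16$, inequality \eqref{test} gives $\dc_\eps(v)\ge N/8=1/(128\eps)$.
\end{proof}

\end{document}
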